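# Minimal Trails in Unrestricted DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derumigny, Horsman and Kurowicka described the minimal trails from $X$ to $Y$ activated by $Z$ in a directed acyclic graph, assuming that the graph has no active cycle and that $Y\sqcup Z$ has local relationships. We prove a structure theorem that needs neither assumption and contains their main theorem. It lists all arcs that can join nodes of a minimal trail or of its descendant paths, and its description of the subtrails is exact. We also classify the inclusion-minimal induced subgraphs in which d-separation fails.

## 1 Introduction

Directed acyclic graphs (DAGs) are the standard way to record conditional independence in a Bayesian network. If a set of nodes $Z$ d-separates two sets $X$ and $Y$, then the variables in $X$ and $Y$ are independent given those in $Z$ [7]. When d-separation fails, there is a trail
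$$x\rightleftharpoons\cdots\to c_1\leftarrow\cdots\to c_C\leftarrow\cdots\rightleftharpoons y \tag{1}$$
from $X$ to $Y$ that is activated by $Z$. Here $\rightleftharpoons$ stands for an arc of either direction. Each converging node $c_i$ is in $Z$ or has a descendant in $Z$, and the remaining nodes are outside $Z$.

Derumigny, Horsman and Kurowicka [2] ordered these trails and studied the minimal ones, for use in pair-copula Bayesian networks [3]. Their main result [2, Theorem 5.2] concerns DAGs with no active cycle in which $Y\sqcup Z$ has local relationships (Definitions 2.1 and 5.1). It states that $c_C\in Z$, that one of any two consecutive converging nodes is in $Z$, and that consecutive members of $c_1,\dots,c_C,y$ are adjacent, with a fan of triangles on the subtrail between them.

In this paper both assumptions are removed. We consider a minimal trail together with shortest paths from its converging nodes to $Z$. In every DAG these form a tree, and only two kinds of further arcs can join its nodes. It follows that the part of the tree between consecutive nodes of $Z$ is chordless or is a fan made of triangles and active cycles (Theorem 5.1).

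The two assumptions of [2] then play separate roles. Excluding active cycles makes the fans triangular, and local relationships make them closed. This gives a version of the main theorem of [2] for DAGs whose active cycles have at most $\ell$ nodes, with bounds that are sharp for every $\ell$ (Theorem 5.2). The case $\ell=3$ is the original theorem with a stronger conclusion.

We also prove that the description cannot be narrowed. Every sequence of fans allowed by Theorem 5.1 occurs (Theorem 5.3). For induced subgraphs that are minimal under inclusion, we obtain a necessary and sufficient condition on all their arcs (Theorem 5.4). Under the assumptions of [2], the triangular structure extends from one trail to the whole graph, in a form equivalent to those assumptions (Theorem 5.5).

The order on trails, the triangular fans and the method of excluding a chord by exhibiting a smaller trail come from [2]. Rerouting a trail to make its descendant paths disjoint is an older idea; see Geiger and Pearl [5], and Ali, Richardson and Spirtes [1, Section 3], who use other notions of minimality. Theorem 5.5 extends a theorem of Farber and Jamison [4] on chordal graphs. A condition stronger than local relationships, called d-convexity, is used in [6] to study collapsibility.

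Section 2 fixes the terminology, and Section 3 introduces the order and the tree attached to a trail. Section 4 treats trails without converging connections. The main results are in Section 5. No proof relies on the results of [2], one of which needs a correction (Remark 5.2).

## 2 Directed graphs

Throughout, $G=(V,E)$ is a finite DAG, $G[S]$ is the subgraph induced by $S\subseteq V$, and $pa(v)$ is the set of parents of $v$. An arc $u\to v$ **leaves** $u$ and has **head** $v$. The **skeleton** is the underlying undirected graph.

A **trail** is a sequence of distinct nodes in which consecutive nodes are adjacent. A **path** is a trail whose arcs all point forwards. A **chord** is an arc between non-consecutive nodes of a trail, or of a cycle of the skeleton.

An interior node of a trail is **converging**, **serial** or **diverging** if it is the head of two, one or none of the arcs of the trail. A serial node **points towards** the nodes of the trail on the side of its outgoing arc. A trail with no converging node is a **trek**. It has the form
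$$w_0\leftarrow\cdots\leftarrow w_m\to\cdots\to w_n,\qquad 0\le m\le n,$$
and $w_m$ is its **top**.

**Definition 2.1** (Active cycle [2]). An **active cycle** is a chordless cycle of the skeleton with at least four nodes, exactly one of which is converging.

An active cycle consists of two paths from a common node, again called its top, to the converging node.

**Definition 2.2** (d-separation). Let $X,Y,Z\subseteq V$ be disjoint. Let $\delta(v)$ be the number of arcs of a shortest path from $v$ to $Z$, so that $\delta=0$ on $Z$ and $\delta(v)=\infty$ if there is no such path. A trail from $X$ to $Y$ is **activated** by $Z$ if $\delta$ is finite at its converging nodes and its other nodes are outside $Z$. If no such trail exists, $Z$ **d-separates** $X$ and $Y$.

Note that an arc leaving a node of $Z$ lies on no activated trail and on no shortest path to $Z$.

## 3 Ordered trails and combs

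Fix disjoint sets $X,Y,Z$, and let $TRAILS(X,Y\mid Z)$ be the set of trails from $X$ to $Y$ activated by $Z$. We write such a trail $T$ as in (1), with $c_0:=x$ and $c_{C+1}:=y$.

**Definition 3.1** (Minimal trail). Let $|T|$ be the number of nodes of $T$, and put
$$\mu(T):=\Big(\big|\{c_1,\dots,c_C\}\setminus Z\big|,\ C,\ \sum_{i=1}^C\delta(c_i),\ |T|\Big).$$
A trail $T'$ is **smaller** than $T$ if $\mu(T')<\mu(T)$ lexicographically. A trail is **minimal** if no element of $TRAILS(X,Y\mid Z)$ is smaller.

This is the order of [2, Definition 3.5], since the last two coordinates used there differ from ours by functions of the first two. A **descendant path** of $c_i$ is any shortest path from $c_i$ to $Z$. It is a single node when $c_i\in Z$.

**Definition 3.2** (Comb). Let $T$ be a trail of the form (1), and let $D_i$ be a path from $c_i$ to a node $z_i$, for $i=1,\dots,C$. Let $S$ be the set of all nodes of $T,D_1,\dots,D_C$. These form a **comb** if

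- the $D_i$ are pairwise disjoint, and $D_i$ meets $T$ only in $c_i$;
- $S\cap X=\{x\}$, $S\cap Y=\{y\}$ and $S\cap Z=\{z_1,\dots,z_C\}$.

An arc of $G[S]$ that lies neither on $T$ nor on any $D_i$ is an **extra arc**.

A comb is an oriented tree, and its trail $T$ is activated by $Z$. Put $z_0:=x$ and $z_{C+1}:=y$.

**Definition 3.3** (Extended subtrail). For $0\le i\le C$, the **extended subtrail** $W_i$ is the trail from $z_i$ to $z_{i+1}$ in the comb.

For $0<i<C$ it has the form
$$z_i\leftarrow\cdots\leftarrow c_i\leftarrow\cdots\to c_{i+1}\to\cdots\to z_{i+1}.$$
Every $W_i$ is a trek with no interior node in $X\sqcup Y\sqcup Z$. Its top comes strictly after $c_i$ if $i\geq1$, and strictly before $c_{i+1}$ if $i<C$.

Suppose that a serial node $v$ of $T$ points towards a node $u$ that is an ancestor of $v$. The path that follows $T$ from $v$ cannot reach $u$, by acyclicity. It therefore stops at a converging node strictly between $v$ and $u$, which we denote by $c(v)$.

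**Definition 3.4** (Return arc). An extra arc $u\to v$ is a **return arc** if $u$ is a non-converging node of $T$, possibly an end-point, and $v$ is a serial node of $T$ that points towards $u$. It is **short** if $u$ is a neighbour of $c(v)$ on $T$.

## 4 Trails without converging connections

The first lemma is essentially [2, Lemma 4.3].

**Lemma 4.1.** *The node set of a trek contains a chordless trek with the same end-points.*

*Proof.* Take a shortest trek with these end-points within the node set. A chord $u\to v$ gives a shorter trail in which only $v$ can be converging. If it is, then the trek contains a path from $v$ to $u$, contrary to acyclicity. So the shorter trail is a trek, a contradiction. ∎

**Definition 4.1** (Fan). A trek $w_0\leftarrow w_1\rightleftharpoons\cdots\rightleftharpoons w_n$, or its reverse, is a **fan** with **hub** $w_0$ if it has a chord and all its chords leave $w_0$. Let $w_{j_1},\dots,w_{j_s}$ be the heads of the chords, in order, and put $j_0:=1$. The cycles
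$$(w_0,\ w_{j_{k-1}},\ w_{j_{k-1}+1},\dots,w_{j_k}),\qquad k=1,\dots,s,$$
are its **cells**. The fan is **closed** if $j_s=n$, and **triangular** if every cell has three nodes.

**Lemma 4.2.** *The heads of the chords of a fan lie beyond its top, and each cell is a triangle or an active cycle. The fan is triangular if and only if, for some $2\le k\le n$, the subgraph that it induces consists of*
$$w_0\leftarrow w_1\to w_2\to\cdots\to w_n\qquad\text{and}\qquad w_0\to w_j\quad(2\le j\le k). \tag{2}$$

*Proof.* Let $w_m$ be the top, so $m\geq1$. The nodes $w_1,\dots,w_m$ are ancestors of $w_0$, hence $j_1>m$.

The $k$-th cell is chordless by construction. Both of its arcs at $w_{j_k}$ enter that node, and each of its other nodes has an outgoing arc in the cell. So it is a triangle or an active cycle. All cells are triangles exactly when $j_k=k+1$ for all $k$, and then $m=1$. ∎

**Lemma 4.3.** *Let $G$ have no active cycle. If $z$ is a parent of both ends of a chordless path $Q$, then $z$ is a parent of every node of $Q$.*

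*Proof.* All nodes of $Q$ are descendants of $z$, so none is a parent of $z$. A maximal stretch of $Q$ with no child of $z$ would form an active cycle with its two neighbours on $Q$ and $z$. ∎

## 5 Structure of minimal trails

We begin with the result for arbitrary $G$, $X$, $Y$ and $Z$.

**Theorem 5.1.** *Let $G$ be any DAG, and let $T$ be a minimal element of $TRAILS(X,Y\mid Z)$. Choose any descendant paths $D_1,\dots,D_C$. Then the following hold.*

*(i) $T,D_1,\dots,D_C$ form a comb.*

*(ii) Every extra arc leaves a node of $Z$ or is a return arc. If two or more converging nodes lie between the ends of a return arc, then all of them are in $Z$.*

*(iii) Every $W_i$ is chordless or is a fan with hub in $Z$. Each cell of such a fan is a triangle or an active cycle.*

*(iv) If $G$ has no active cycle, then every $W_i$ is chordless or induces exactly a graph (2), whose hub is $c_i$ or $c_{i+1}$ and belongs to $Z$.*

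*Proof.* We first describe a rerouting operation. Let $R$ be a path from a node $u$ of $T$ to another node $v$ of $T$. Assume that $R$ is not an arc of $T$, that its interior avoids $T$, and that no node of $R$ other than $v$ is in $Z$. Let $T_R$ be obtained by replacing the part of $T$ between $u$ and $v$ by $R$.

The node $u$ and the interior nodes of $R$ are not converging in $T_R$. If $v$ is converging in $T$, it remains so. Otherwise it becomes converging exactly when it is a serial node of $T$ pointing towards $u$. In that case $\delta(v)<\infty$, since $v$ is an ancestor of $c(v)$, and the converging node $c(v)$ is no longer on the trail. Thus $T_R$ is activated by $Z$, and $v$ is its only possible new converging node. Moreover,
$$u\text{ is not a converging node of }T. \tag{3}$$
Indeed, suppose that it is, and recall that $u\notin Z$. If $v$ is not a new converging node, the first coordinate of $\mu$ decreases. If it is new, the first coordinate does not increase and the second decreases, because both $u$ and $c(v)$ are lost. Either way $T_R$ is smaller than $T$.

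**(i)** If $D_i$ returned to $T$, its part up to the first return would contradict (3).

Suppose that $D_i$ and $D_j$ meet, with $i<j$. They meet outside $T$, so $c_i,c_j\notin Z$. Let $d$ be the first node of $D_i$ on $D_j$. Follow $T$ from $x$ to $c_i$, then $D_i$ to $d$, then $D_j$ backwards to $c_j$, and then $T$ to $y$. This activated trail loses the converging nodes $c_i,c_j$ and gains only $d$, so it is smaller than $T$.

If an interior node of $T$ were in $Y$, stopping there would give a smaller trail. If a node $d\neq c_i$ of $D_i$ were in $Y$, following $T$ to $c_i$ and then $D_i$ to $d$ would decrease the first coordinate of $\mu$. The same arguments apply to $X$. Finally, $S\cap Z=\{z_1,\dots,z_C\}$ because $T$ is activated and each $D_i$ is shortest.

**(ii)** Let $u\to v$ be an extra arc with $u\notin Z$. There are three cases.

*Case 1: $v$ is not on $T$.* Then $v$ lies on some $D_j$, with $c_j\notin Z$ and $\delta(v)<\delta(c_j)$. The node $u$ is not on $D_j$, because a shortest path in a DAG has no chord. By symmetry, assume that $u$ lies on $T$ before $c_j$, or on some $D_i$ with $i<j$.

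Follow the comb from $x$ to $u$, take the arc $u\to v$, follow $D_j$ backwards to $c_j$, and follow $T$ to $y$. This trail is activated. Its converging nodes are $v$ and some of the $c_k$ with $k\ne j$. So the first two coordinates of $\mu$ do not increase and the third decreases, a contradiction.

*Case 2: $v$ is on $T$ and $u$ is not.* Then $u$ lies on some $D_i$, and $v\neq c_i$ by acyclicity. The path that follows $D_i$ to $u$ and then goes to $v$ contradicts (3).

*Case 3: both nodes are on $T$.* Let $R$ be the arc $u\to v$. By (3), $u$ is not converging. The trail $T_R$ has fewer nodes than $T$ but is not smaller, so it has a new converging node. Hence $u\to v$ is a return arc.

If at least two converging nodes lay between $u$ and $v$, one of them outside $Z$, then passing to $T_R$ would not increase the first coordinate and would decrease the second. This proves (ii).

**(iii)** A chord of $W_i$ is an extra arc, because the comb is a tree. It is not a return arc, since the ends of a return arc have a converging node strictly between them on $T$. So it leaves an end-point of $W_i$ that belongs to $Z$.

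The arc of $W_i$ at such an end-point enters it. By acyclicity the chord ends beyond the top, which makes this end-point an ancestor of the other one. Therefore chords cannot leave both end-points, and $W_i$ is a fan if it has a chord. Lemma 4.2 describes its cells.

**(iv)** All cells are now triangles, so the fan has the form (2). Suppose that its hub is $z_i$. The top is the node next to $z_i$, and $c_i$ comes strictly before the top. Hence $c_i=z_i$. The case of hub $z_{i+1}$ is symmetric. ∎

Parts (i) and (ii) imply [2, Theorem 5.1(i)–(iv)]. For instance, any arc $c_i\to c_j$ between converging nodes forces $c_i\in Z$, whether or not the two nodes are consecutive or $c_j\in Z$.

We now add the second assumption of [2], while still allowing active cycles.

**Definition 5.1** (Local relationships [2]). A set $K\subseteq V$ has **local relationships** if any two nodes of $K$ that are joined by a trek with no interior node in $K$ are adjacent.

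**Theorem 5.2.** *In the setting of Theorem 5.1, suppose that $C\ge1$ and that $Y\sqcup Z$ has local relationships. Let $\ell\geq3$ be such that no active cycle of $G$ has more than $\ell$ nodes.*

*(i) For $1\le i<C$, the trek $W_i$ is a closed fan. The trek $W_C$ is the single arc $c_C\leftarrow y$ or a closed fan with hub $z_C$.*

*(ii) $\delta(c_C)\le\ell-3$.*

*(iii) $\min\{\delta(c_i),\delta(c_{i+1})\}\le\ell-3$ for $1\le i<C$.*

*(iv) For $1\le i\le C$, the distance between $c_i$ and $c_{i+1}$ in the skeleton is at most*
$$\min\{\ell-3,\lfloor\ell/2\rfloor\}+\lfloor\ell/2\rfloor .$$

*(v) If $G$ has no active cycle, each fan in (i) induces exactly the graph (2) with $k=n$, and its hub is $c_i$ or $c_{i+1}$. Moreover, let $Q$ be a path of the comb from a node $u\notin Y\sqcup Z$ to $Y\sqcup Z$. Then every parent of $u$ in $Y\sqcup Z$ is a parent of all nodes of $Q$.*

*Proof.* **(i)** For $i\geq1$, the end-points of $W_i$ are in $Y\sqcup Z$ and its interior nodes are not. So its end-points are adjacent. If $W_i$ has an interior node, this adjacency is a chord, and $W_i$ is a closed fan by Theorem 5.1(iii). The hub is in $Z$, so it is not $y$. If $W_i$ has no interior node, then $i=C$ and $W_C$ is the arc $c_C\leftarrow y$, with $c_C=z_C$.

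**(ii), (iii)** The case of a single arc is clear. Otherwise let $z_h$, with $h\in\{i,i+1\}$, be the hub of $W_i$. The first cell contains the $\delta(c_h)+1$ nodes of $D_h$, the top of $W_i$, and a node beyond the top. Hence $\delta(c_h)+3\le\ell$.

**(iv)** Every node of a closed fan shares a cell with the hub, so it is within distance $\lfloor\ell/2\rfloor$ of the hub. The node $c_h$ is also within distance $\ell-3$ of the hub. Adding the two distances gives the bound.

**(v)** The first statement follows from (i) and Theorem 5.1(iv).

The path $Q$ lies in one extended subtrail, and only its last node is in $Y\sqcup Z$. A chord of $Q$ would have to leave that node, so $Q$ is chordless by acyclicity. A parent $z\in Y\sqcup Z$ of $u$ is adjacent to the last node of $Q$ by local relationships, and is its parent by acyclicity. Lemma 4.3 completes the proof. ∎

For $\ell=3$, parts (ii)–(v) give the four parts of [2, Theorem 5.2]. They show in addition that the fans are induced and that they continue along the descendant paths.

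The next theorem is the converse of these descriptions of the extended subtrails.

**Theorem 5.3.** *Take any oriented tree that is a comb for $X=\{x\}$, $Y=\{y\}$ and $Z=\{z_1,\dots,z_C\}$. For each $i$ independently, either leave $W_i$ unchanged, or choose an end-point of $W_i$ in $Z$ and add arcs from it to any nonempty set of nodes of $W_i$ beyond the top. The resulting graph $G$ has the following properties.*

*(i) $G$ is a DAG, and $T$ is the only element of $TRAILS(X,Y\mid Z)$.*

*(ii) The active cycles of $G$ are exactly the cells with at least four nodes.*

*(iii) $Y\sqcup Z$ has local relationships if and only if $z_i$ and $z_{i+1}$ are adjacent for $1\le i\le C$.*

*Proof.* For $1\le j\le C$, deleting $D_j$ splits the comb into a left side, containing $x$, and a right side, containing $y$. No arc of $G$ joins the two sides, and every arc from $D_j$ to a node outside $D_j$ leaves $z_j$. A set of nodes that is not contained in one $W_i$ meets both sides of some $D_j$.

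**(i)** Each $W_i$ induces an acyclic graph, because the added arcs end beyond the top. A directed cycle meeting both sides of $D_j$ would leave $D_j$ twice, both times from $z_j$, which is impossible. So $G$ is a DAG. An activated trail uses no added arc, so it lies in the tree and equals $T$.

**(ii)** Suppose that an active cycle meets both sides of $D_j$. A maximal stretch of its left nodes is attached to two distinct nodes of $D_j$, and one of these is not $z_j$. So the cycle contains a left node $p$ with a child in $D_j$. Likewise it contains a right node $q$ with a child in $D_j$.

Every ancestor of $p$ is on the left, since otherwise $z_j$ would be both an ancestor and a descendant of $p$. Similarly, every ancestor of $q$ is on the right. The top of the cycle would then lie on both sides, a contradiction.

Hence every active cycle lies in one $W_i$. The chordless cycles of a fan are its cells, so Lemma 4.2 gives (ii).

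**(iii)** Consider a trek between two nodes of $Y\sqcup Z$ with no interior node in that set. If it uses no added arc, it is some $W_i$ with $i\geq1$. If it uses an arc added to $W_i$, it starts at the hub and must then follow $W_i$ to the other end-point. So the pairs of nodes joined by such treks are exactly the pairs $z_i,z_{i+1}$ with $1\le i\le C$. ∎

**Corollary 5.1.** *The bounds in Theorem 5.2(ii)–(iv) are attained for every $\ell\geq3$.*

*Proof.* Apply Theorem 5.3 with $C=2$ and $W_0$ unchanged. Let $W_1$ be a closed fan with hub $z_1$ and $\ell+2$ cells, and let $W_2$ be a closed fan with hub $z_2$ and one cell. Give every cell $\ell$ nodes, and place the two tops immediately after $c_1$ and $c_2$. Then $\delta(c_1)$ and $\delta(c_2)$ can be prescribed freely in $\{0,\dots,\ell-3\}$. Taking both equal to $\ell-3$ settles (ii) and (iii).

For (iv), take $\delta(c_1)=\min\{\ell-3,\lfloor\ell/2\rfloor\}$ and $\delta(c_2)=\lfloor\ell/2\rfloor-1$. The distances from $z_1$ to $c_1$ and $c_2$ are $\delta(c_1)$ and $\lfloor\ell/2\rfloor$. A trail from $c_1$ to $c_2$ that avoids $z_1$ crosses the $\ell$ middle cells of $W_1$, so it has at least $\ell$ arcs. ∎

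The assumption in Theorem 5.1(iv) is necessary in the following sense.

**Corollary 5.2.** *A DAG $G$ has no active cycle if and only if, whenever a new node $x$ and a single arc $x\to w$ are added to $G$, all fans $W_i$ of all minimal trails are triangular.*

*Proof.* The new node lies on no cycle, so one direction is Theorem 5.1(iv).

Conversely, let $O$ be an active cycle with converging node $y$. Choose a parent $w$ of $y$ on $O$ that is not the top of $O$. Add $x\to w$, and put $X=\{x\}$, $Y=\{y\}$ and $Z=\{w\}\cup(V\setminus O)$.

The node $w$ is converging on every activated trail. Exactly one activated trail has no other converging node: it goes from $x$ to $w$ and then around $O$, avoiding the arc $w\to y$. This trail is minimal, and its $W_1$ is a fan whose only cell is $O$. ∎

**Remark 5.1.** Every arc allowed by Theorem 5.1(ii) can occur. Arcs leaving $Z$ may be added freely, subject to acyclicity, without changing the activated trails or $\mu$.

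If one return arc $u\to v$ obeying (ii) is added to a comb with no extra arc, the only new trail from $x$ to $y$ is the shortcut through $u\to v$. It has a larger first coordinate if all converging nodes between $u$ and $v$ are in $Z$. Otherwise the first two coordinates are unchanged, and the third increases because $\delta(v)>\delta(c(v))$. So $T$ remains minimal.

We next characterize the smallest induced subgraphs that contain an activated trail. Call $S\subseteq V$ **connecting** if $Z\cap S$ does not d-separate $X\cap S$ and $Y\cap S$ in $G[S]$. A superset of a connecting set is connecting.

**Theorem 5.4.** *In any DAG, $S$ is an inclusion-minimal connecting set if and only if it is the node set of a comb in which every extra arc leaves a node of $Z$ or is a short return arc.*

*Proof.* Let $S$ be an inclusion-minimal connecting set, and apply Theorem 5.1 to a minimal trail $T$ of $G[S]$. The node set of the resulting comb is connecting, so it equals $S$.

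Let $u\to v$ be a return arc, and let $b$ be the neighbour of $c(v)$ on $T$ on the side of $u$. The node $b$ is not converging, so it lies on no $D_i$. If $b\ne u$, the shortcut through $u\to v$ avoids $b$. Its converging nodes reach $Z$ along the $D_i$ and along the part of $T$ from $v$ to $c(v)$, and these also avoid $b$. Then $S\setminus\{b\}$ is connecting, a contradiction. Thus every return arc is short.

Conversely, let $S$ be the node set of a comb as in the statement. Then $S$ is connecting, and we must show that $S\setminus\{s\}$ is not, for each $s\in S$. We may work in the graph $H$ obtained from $G[S]$ by deleting the arcs that leave nodes of $Z$.

Fix $i$, and consider the return arcs $u\to v$ with $c(v)=c_i$. They cannot leave both neighbours of $c_i$ on $T$, since each neighbour would then be an ancestor of the other. If there are no such arcs, put $c_i':=c_i$ and $D_i':=D_i$. Otherwise they all leave one neighbour $b_i$, and we let $c_i'$ be the head farthest from $c_i$. Let $D_i'$ follow $T$ from $c_i'$ to $c_i$ and then follow $D_i$. Replace the part of $T$ between $c_i'$ and $b_i$ by the arc $b_i\to c_i'$.

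Every arc of the replaced part lies on a path along $T$ that ends at $c_i$. So the parts replaced for different $i$ share no arc, and all replacements can be made together. We obtain a comb $T',D_1',\dots,D_C'$ on $S$. Every remaining arc of $H$ goes from some $b_i$, a neighbour of $c_i'$ on $T'$, into $D_i'$.

Each set $D_i'\setminus\{c_i'\}$ is therefore attached to the rest of $H$ only through $c_i'$ and at most one neighbour of $c_i'$ on $T'$. Hence every trail from $x$ to $y$ in $H$ contains all nodes of $T'$. This settles the case $s\in T'$.

Now let $s\in D_i'\setminus\{c_i'\}$, and let $A$ be the set of nodes of $D_i'$ before $s$. This set avoids $X\sqcup Y\sqcup Z$, and no arc of $H-s$ goes from $A$ to its complement. A trail from $x$ to $y$ in $H-s$ contains $c_i'\in A$. Among its nodes in $A$, the last one along $D_i'$ has no child on the trail, so it is converging. It has no path to $Z$ in $H-s$, so the trail is not activated. ∎

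Thus $Z$ d-separates $X$ and $Y$ exactly when $G$ has no induced subgraph of the form in Theorem 5.4, and no subgraph can be omitted from this list.

Our last theorem shows what the assumptions of [2] say about the whole graph. We need three elementary facts.

**Lemma 5.1.**

*(i) $K$ has local relationships if and only if it contains every chordless trek with both end-points in $K$.*

*(ii) Let $K$ have local relationships in $G$. Then $K\cap U$ has them in $G[U]$ for every $U\subseteq V$, and every set that has them in $G[K]$ has them in $G$.*

*(iii) $G$ has no active cycle if and only if every set $pa(v)$ has local relationships.*

*Proof.* If a chordless trek between nodes of $K$ leaves $K$, then a maximal stretch outside $K$, with its two neighbours, violates Definition 5.1. Conversely, a trek that violates the definition can be taken chordless by Lemma 4.1. This proves (i), and (ii) follows from (i).

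Deleting the converging node $v$ from an active cycle leaves a trek that violates the definition for $pa(v)$. Conversely, take a chordless trek that violates it for $pa(v)$. All its nodes are ancestors of $v$, so its interior nodes are not adjacent to $v$. Adding $v$ gives an active cycle. ∎

**Theorem 5.5.** *For a DAG $G$ and $K\subseteq V$, the following are equivalent.*

*(a) $G$ has no active cycle and $K$ has local relationships.*

*(b) $G[K]$ has no active cycle, and $V\setminus K$ can be listed as $u_1,\dots,u_r$ so that, with $K_j:=K\cup\{u_1,\dots,u_j\}$, for every $j\geq1$:*

- *in $G[K_j]$, each child of $u_j$ is adjacent to all other neighbours of $u_j$;*
- *$pa(u_j)\cap K_{j-1}$ has local relationships in $G[K_{j-1}]$.*

*Proof.* The first condition on $u_j$ says precisely that $K_{j-1}$ has local relationships in $G[K_j]$.

Assume (b). Then $K$ has local relationships by Lemma 5.1(ii). If $G$ has an active cycle, take the least $j$ for which $G[K_j]$ has one. This cycle contains $u_j$. The two neighbours of $u_j$ on it are not adjacent, so both are parents of $u_j$. The rest of the cycle then violates the second condition on $u_j$.

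Assume (a). The second condition holds for any listing, by Lemma 5.1(ii) and (iii). So it suffices to prove the following claim and apply it repeatedly: *if $K\neq V$, then $K\cup\{u\}$ has local relationships for some $u\notin K$.*

We use induction on $|V|$. Let $v$ be a node without children, and put $P:=pa(v)$. The node $v$ is not an interior node of any trek.

*Case 1: $v\notin K$.* If $K=V\setminus\{v\}$, take $u=v$. Otherwise take the node $u$ given by induction for $K$ in $G-v$.

*Case 2: $v\in K$ and $P\subseteq K$.* Take the node $u$ given by induction for $K\setminus\{v\}$ in $G-v$. Consider a chordless trek with end-points in $K\cup\{u\}$, and delete $v$ if it is an end-point. What remains is a chordless trek of $G-v$ with end-points in $(K\setminus\{v\})\cup\{u\}$. By Lemma 5.1(i) it lies in that set, as required.

*Case 3: $v\in K$ and $P\not\subseteq K$.* By induction in $G[P]$, there is $u\in P\setminus K$ such that $L:=(K\cap P)\cup\{u\}$ has local relationships in $G[P]$. By Lemma 5.1, $L$ has them in $G$.

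Suppose that a trek violates Definition 5.1 for $K\cup\{u\}$. It must join $u$ to a node $k\in K$ that is not adjacent to $u$, so $k\ne v$. Appending $u\to v$ gives a trek from $k$ to $v$ with no interior node in $K$. Hence $k$ is adjacent to $v$, that is, $k\in P$. The original trek now violates Definition 5.1 for $L$, a contradiction. ∎

When all parent sets are cliques, the skeleton is chordal and every chordless trail is a trek. The claim in the proof then reduces to the theorem of Farber and Jamison [4] that chordless paths in a chordal graph define a convex geometry.

**Remark 5.2.** Return arcs can occur even under both assumptions of [2]. Let $X=\{x\}$, $Y=\{y\}$ and $Z=\{c_1,c_2,c_3\}$. Let $G$ consist of the trail
$$T:\quad x\to c_1\leftarrow t_1\to t_2\to t_3\to c_2\leftarrow u\leftarrow r\to c_3\leftarrow y,$$
the arcs from $c_1$ to $t_2,t_3,c_2,u$, the arcs from $c_3$ to $u,c_2$, and the return arcs from $t_1,t_2,t_3$ to $u$.

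The skeleton is chordal, with perfect elimination order $x,y,t_1,t_2,t_3,r,c_1,c_3,u,c_2$, so there is no active cycle. The non-adjacent pairs in $Y\sqcup Z$ are $\{c_1,c_3\}$, $\{c_1,y\}$ and $\{c_2,y\}$. The first two are joined by no trek, and the last only through $c_3$. So $Y\sqcup Z$ has local relationships.

Every activated trail other than $T$ has $u$ as a converging node, so $T$ is the unique minimal trail. However, $c_1\leftarrow t_1\to u\to c_2$ is a trek with no interior node in $Z$, and it is shorter than the subtrail of $T$ from $c_1$ to $c_2$. Substituting it into $T$ would repeat $u$.

Hence [2, Theorem 5.1(v)], which asserts that the subtrails are shortest treks of this kind, fails as stated. That assertion is used in the proof of [2, Theorem 5.2(iv)]. The conclusion of the latter remains true, by Theorem 5.2(v) above.

## 6 Conclusion

The fan structure of minimal trails is present in every DAG. Active cycles are the only obstruction to the fans being triangular, and local relationships serve to close them. Theorem 5.3 shows that nothing more can be said about the subgraphs induced by the extended subtrails, with or without these two assumptions.

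We have determined which individual return arcs are compatible with minimality in the order of [2], but not which families of them are. For minimality under inclusion, Theorem 5.4 answers the corresponding question completely.
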